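# Optimal Deterministic Cost Sharing via State-Aware Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ agents with private values must decide whether to build an excludable public good, who may use it, and who pays. The Shapley value mechanism approximates the optimal social cost within the harmonic number $H_n$. Among all deterministic, truthful, individually rational mechanisms that never run a deficit, it was known to be optimal up to a constant factor. We determine the optimal ratio of this class up to an additive constant: it is
$$\ln n-\ln\ln\ln n+O(1).$$
The upper bound extends to every monotone cost function. Our mechanism caps prices by a state-aware threshold that also appears in multi-agent ski-rental. It replaces randomness by asymmetric prices that move revenue between neighboring bid profiles.

## 1 Introduction

The excludable public good problem is the basic model of cost sharing [1, 2, 3]. A good, such as a group subscription, costs $1$ regardless of how many agents use it. A mechanism collects bids, selects the users, and must recover the cost from them. Its *social cost* is the cost incurred plus the total value of the excluded agents. The Shapley value mechanism splits the cost evenly, removes the agents who decline, and repeats. Its approximation ratio is $H_n=\ln n+O(1)$.

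How much better can a deterministic mechanism do? Dobzinski, Mehta, Roughgarden and Sundararajan [3] showed that $H_n$ is optimal if the budget is exactly balanced and equal bids are treated equally. Without these assumptions, their lower bound loses a constant factor. Massó et al. [4] showed that the Shapley value mechanism is not exactly optimal when the mechanism need only avoid a deficit. To our knowledge, the optimal ratio has remained open, and no unbounded improvement on $H_n$ was known.

We came to the question through the multi-agent ski-rental problem of Wang et al. [5]. There, $n$ agents drop out over time and may share a group pass of price $G$. After $\ell$ agents have left, at times $w_1,\dots,w_\ell$, the purchase threshold is recomputed as
$$\frac{G}{n-\ell}\qquad\text{or}\qquad\frac{G-\sum_{k\le\ell}w_k}{n-\ell},\tag{1}$$
truncated at the price of an individual pass. Read time as a price and departure times as values. The first threshold is then the Shapley share. The second keeps the total value of the departed agents below $G$, so it guarantees efficiency for whatever $G$ we choose. The task becomes to cover the cost with prices below this second threshold, for $G$ as small as possible.

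### 1.1 Contributions

▶ In Section 3, we prove that every deterministic, truthful, individually rational, no-deficit mechanism has ratio at least $\ln n-\ln\ln\ln n-3$.

▶ In Section 4, we match this bound up to an additive constant, for every monotone cost function. For the public good, we also obtain exact budget balance if one agent may receive a rebate.

▶ In Section 5, we construct the prices on which the mechanism rests.

**Table 1.** Optimal deterministic ratios. In every row, the ratio was known to be $\Omega(\log n)$ and at most $H_n$.

| Setting | This paper |
|---|---|
| Public good, no deficit | $\ln n-\ln\ln\ln n+O(1)$ (Thms. 1, 4) |
| Worst monotone cost function, no deficit | $\ln n-\ln\ln\ln n+O(1)$ (Thms. 1, 5) |
| Public good, exact balance, rebates allowed | $\ln n-\ln\ln\ln n+O(1)$ (Thms. 1, 6) |
| Public good, exact balance, no rebates | at least $\ln n-\ln\ln\ln n-3$ (Thm. 1) |

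The last row is settled only to leading order. Our mechanisms improve on $H_n$ only for extremely large $n$, and we make no claim of computational efficiency.

**Overview of technical challenges.** An additive constant in the ratio corresponds to a revenue margin of order $1/\ln n$. Yet the mechanism uses prices of order $1/\ln\ln n$. A single misplaced payment therefore exceeds the whole margin, while the cost must be covered on every profile.

### 1.2 Related Works

**Cost sharing.** Moulin and Shenker [1] showed that Shapley shares minimize the worst-case welfare loss among budget-balanced cross-monotonic methods. The social cost objective is due to Roughgarden and Sundararajan [2]. The ratio $H_n$ for all monotone costs comes from combining the VCG and Shapley mechanisms [3], and Theorem 5 reuses that composition. See [6, 7] for further reductions and extensions. Our lower bound sharpens the equal-revenue argument of [3, 8].

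**Derandomization of auctions.** Random prices spread over many scales are standard in digital goods auctions [8]. Aggarwal et al. [9] used hat puzzles to replace randomness by asymmetry. Ben-Zwi, Newman and Wolfovitz [10] used the local lemma to preserve revenue asymptotically. Lemma 8 builds on both ideas. The additive losses in [9, 10] are at least of the order of the largest price, which is too much here.

**Multi-agent ski-rental.** Our cap matches the second threshold in (1), used in [5], which also draws thresholds from state-dependent distributions. We do not rely on any theorem of that paper.

## 2 Model Formulation for Cost Sharing

Agent $i\in[n]$ has a private value $v_i\ge0$ for being served. Serving a set $S$ costs $C(S)$, where $C$ is nondecreasing and $C(\emptyset)=0$. The *public good* has $C(S)=1$ for all $S\neq\emptyset$.

**Mechanisms.** A deterministic mechanism maps bids to a served set $S$ and payments. Utilities are quasilinear. We call the mechanism *admissible* if truthful bidding is a dominant strategy, truthful agents have nonnegative utility, and the payments always sum to at least $C(S)$.

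We use Myerson's lemma [11]: if a served agent remains served when it raises its bid, then charging each served agent its *critical bid*, the infimum of its winning bids, is truthful and individually rational.

**Objective.** The social cost is $\mathrm{SC}(S)=C(S)+\sum_{i\notin S}v_i$. A mechanism has *ratio* at most $\rho$ if $\mathrm{SC}(S)\le\rho\min_T\mathrm{SC}(T)$ on every profile.

For the public good, the optimum is $\min\{1,\sum_i v_i\}$. If $\sum_iv_i<1$, an admissible mechanism serves nobody, which is optimal. Hence its ratio equals the supremum of its social cost. The maximal welfare loss studied in [1, 4] is this ratio minus $1$.

**Notation.** We write $L=\ln n$, $\lambda=\ln L$, $z^+=\max\{z,0\}$ and $[z]_a^b=\min\{b,\max\{a,z\}\}$.

## 3 Warm-up: The Lower Bound and Randomized Prices

### 3.1 Lower Bound

**Theorem 1.** *For $n\ge16$, every admissible mechanism for the public good has ratio at least $\ln n-\ln\ln\ln n-3$, even if it may make payments to agents.*

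The proof draws values slightly below the Shapley shares and truncates them near $1/\lambda$. All proofs appear in the appendices.

### 3.2 Randomized Prices

The following informal calculation motivates the upper bound. It is not used in the proofs.

A log-uniform random price in $[1/n,\tau]$ earns about $\min\{v_i,\tau\}/\ln(n\tau)$ from agent $i$. It covers the cost in expectation once $\sum_i\min\{v_i,\tau\}\ge\ln(n\tau)+1$. This saves $\ln(1/\tau)$, but it ignores all value above $\tau$.

To use that value, offer the price $\tau$ with probability $q_k$ to an agent who sees $k$ other bids above $\tau$. A profile with $k$ such bids gains $k\tau q_{k-1}$ and loses about $q_k$. Taking $q_k=(k\tau/4)q_{k-1}$ for $k\le4/\tau$ leaves a net gain of order at least $\tau e^{-4/\tau}$. For $1/\tau\approx\lambda/16$, this covers a shortfall of $L^{-1/2}$. The saving is then $\ln(1/\tau)=\ln\ln\ln n-O(1)$.

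## 4 Deterministic Mechanisms for Cost Sharing

### 4.1 Design Challenge and Key Ideas

**Design challenge.** The calculation above relies on large payments that are collected with tiny probability. A deterministic mechanism collects such a payment on some profiles and misses it on the others.

**Key design ideas.** We treat the number of bids above a small value $\gamma$ as the current *day*, and schedule large prices on a calendar. A price cannot depend on the agent's own bid, so agents above $\gamma$ see a day one earlier than agents below $\gamma$. We tilt the small prices on day $t$ so that they earn less from the agents below $\gamma$ and more from those above it. This moves revenue from profiles with day $t$ to profiles with day $t+1$. Suitable tilts give every profile the long-run average revenue of the calendar.

### 4.2 Optimal Mechanism for the Public Good

**Price levels.** Let $K=\lfloor\lambda/16\rfloor$, $\tau=1/K$ and $\varepsilon=1000\tau$. Let $p_j=\tau(1+\varepsilon)^{-j}$ for $0\le j\le D$, where $D$ is the least integer with $p_D\le L^{-12}$. Put $\delta=p_D$ and $M=D+1$. Then $M=O(\lambda^2)$ and $D\varepsilon=\ln(\tau/\delta)+O(1)$.

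**Grid.** Let $Q$ be the least integer with $\delta(1+1/L)^{-2Q}\le1/n$, and put $\gamma=\delta(1+1/L)^{-Q}$. The grid $\Gamma$ consists of $0$, the levels $p_j$, and all numbers $\delta(1+1/L)^k\le\tau$ with integer $k\ge-2Q$. Thus $|\Gamma|=O(L^2)$.

We round each bid $v_i$ down to the largest $w_i\in\Gamma$ with $w_i\le v_i$. Then
$$v_i\le(1+1/L)w_i+1/n\qquad\text{whenever }w_i<\tau.\tag{2}$$

**Budget.** For an absolute constant $\kappa\ge10$ fixed in Section 5.4, let
$$Z=5+\frac{2Q}{L+1}=\ln(n\delta)+O(1),\qquad G=Z+D\varepsilon+\kappa=L-\ln\lambda+\kappa+O(1).$$
From now on $n$ is sufficiently large in terms of $\kappa$. In particular, $\varepsilon\le1$, $Z=L-O(\lambda)$ and $L-\sqrt L\le G\le L$.

**Definition 2 (State).** For $w\in\Gamma^n$, let
$$W(z)=\sum_i\min\{w_i,z\},\qquad N(z)=|\{i:w_i\ge z\}|,$$
and write $W=W(\tau)$ and $N_j=N(p_j)$.

- The *cap* is $c=\max\{z\le\tau:W(z)\le G\}$. The capped values are $\hat w_i=\min\{w_i,c\}$.
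- The profile is *rich* if $W(\delta)\ge L-\sqrt L$.
- The profile is *funded* if it is rich and satisfies $N_0\ge100$ or $W\ge G$.

Raising a bid preserves both richness and fundedness. Also $\sum_i\hat w_i=\min\{W,G\}$. If $\ell<n$ agents lie below the cap, then $c$ is exactly the second threshold in (1), truncated at $\tau$.

**Proposition 3.** *There are prices $\theta_i=\theta_i(w_{-i})\in[0,\tau]$ such that, on every funded profile:*

*(a) $\theta_i\le w_i$ for every agent with $w_i\ge c$;*

*(b) the revenue $\mathrm{Rev}=\sum_{i:\,\theta_i\le w_i}\theta_i$ is at least $1$.*

> **Algorithm 1: Mechanism for the public good**
>
> 1. If $w$ is not rich, serve the largest set $S$ with $v_i\ge\max\{\delta,1/|S|\}$ for all $i\in S$.
> 2. If $w$ is rich but not funded, serve the agents with $v_i\ge1$.
> 3. If $w$ is funded, serve the agents with $w_i\ge\theta_i$.
>
> Charge each served agent its critical bid.

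**Theorem 4.** *Algorithm 1 is admissible, makes no payments to agents, and has social cost at most $G+103$ on every profile. Hence the optimal ratio for the public good is $\ln n-\ln\ln\ln n+O(1)$.*

The finitely many smaller values of $n\ge16$ are covered by the Shapley value mechanism.

### 4.3 General Costs and Exact Budget Balance

**Theorem 5.** *Every monotone cost function has an admissible mechanism that makes no payments to agents and has ratio at most $\ln n-\ln\ln\ln n+O(1)$. The constant does not depend on the cost function.*

**Theorem 6.** *The public good has an admissible mechanism with ratio $\ln n-\ln\ln\ln n+O(1)$ whose payments always sum to exactly $C(S)$. Only one fixed agent ever receives money.*

## 5 State-Aware Prices

This section constructs the prices of Proposition 3. Here and in Appendix C, implied constants do not depend on $\kappa$.

Call an agent *low* if $w_i<\gamma$, *middle* if $\gamma\le w_i<\delta$, and *high* if $w_i\ge\delta$. Define
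$$A=\frac1Z\sum_{i\text{ low}}\hat w_i,\qquad B=\frac1Z\sum_{i\text{ middle}}\hat w_i,\qquad R=\min\{c,\delta\}\,N(\delta),\qquad\sigma=[R-4]_0^1.$$
These quantities satisfy
$$Z(A+B)+R=\min\{W(\delta),G\}.\tag{3}$$
In particular, $R\le L$ and $A+B\le L/Z\le1.1$. The *day* of the profile is $x=N(\gamma)$.

### 5.1 A Calendar of Large Prices

Each level $j$ has a rate $\mu_j(N)\in[0,N]$. For level $0$, put $\mu_0(0)=0$ and
$$\mu_0(N)=e^{-4K}\prod_{k=N+1}^{4K}\frac{4K}{k}\qquad(N\ge1),$$
where an empty product equals $1$. Since $(4K)^{4K}/(4K)!\le e^{4K}\le L^{1/4}$, for $N\ge1$ we have
$$L^{-1/4}\le\mu_0(N)\le1,\qquad\frac{\mu_0(N+1)}{N+1}\le\frac\tau4\,\mu_0(N).\tag{4}$$

For $j\ge1$, put $k_j=K(1+\varepsilon)^{j/2}$ and
$$\mu_j(N)=\frac{M\varepsilon}{Z}\min\left\{(N-k_j)^+,\ \frac{L^{2/3}}{p_j}\right\}.$$
Summing geometric series, with $\sum_{j\ge1}(1+\varepsilon)^{-j/2}\le3/\varepsilon$, gives
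$$\sum_{j\ge1}p_j\le0.001,\qquad\sum_{j\ge1}\frac1{k_j}\le0.003,\qquad\sum_{j\ge1}\varepsilon p_jk_j\le3.\tag{5}$$

Write an integer $t$ as $t=sM+j$ with $0\le j\le D$. Day $t$ has *level* $j$ and *quota*
$$y_t(N)=\lfloor(s+1)\mu_j(N)\rfloor-\lfloor s\mu_j(N)\rfloor\in\{0,\dots,N\}.$$

Level $0$ is switched off as $W$ reaches $G$. To account for this, let $\chi_0=[2K(G-W)]_0^1$, and let $\chi_j=1$ for $j\ge1$. For a day $t$ of level $j$, define
$$g_t=\chi_j\min\{p_j,c\}\,y_t(N_j),\qquad\varphi_t=\chi_j\,\frac{y_t(N_j+1)}{N_j+1}.$$
Here $g_t$ measures the gain from the large price. The quantity $\varphi_t$ bounds the fraction of the low and middle agents to whom it is offered.

### 5.2 Moving Revenue Between Days

Hold the profile fixed and let $t$ vary. Define
$$h_t=g_{t-1}-A\varphi_t-B\varphi_{t-1}.$$
The long-run average of this sequence is
$$\bar h=\frac1M\sum_{j=0}^D\chi_j\left(\min\{p_j,c\}\,\mu_j(N_j)-(A+B)\frac{\mu_j(N_j+1)}{N_j+1}\right).\tag{6}$$
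Let $E_t=\sum_{u=0}^t(h_u-\bar h)$, with $E_{-1}=0$. The *tilt* of day $t\ge-1$ is
$$b_t=\left[\frac{2E_t}{\max\{A+B,1/2\}}+\frac15\big[L(B-A)\big]_{-1}^{1}\right]_{-2/5}^{2/5}.\tag{7}$$
The first term cancels the fluctuations of $h_t$. The second ensures that an imbalance between $A$ and $B$ costs almost nothing. Tilts are implemented by the following lottery.

**Lemma 7.** *For $|\beta|\le1/2$ there is a distribution $\Lambda(\beta)$ on $(\Gamma\cap(0,\delta])\cup\{\infty\}$ with mass at least $2/Z$ at $\infty$ such that, for $P\sim\Lambda(\beta)$ and $z\in\Gamma$,*
$$\mathbb E[P;\,P\le z]\ge\begin{cases}(1-\beta)z/Z&\text{if }z<\gamma,\\(1+\beta)z/Z&\text{if }\gamma\le z\le\delta.\end{cases}$$

### 5.3 Asymmetry in Place of Randomness

**Lemma 8.** *For each level $j$ there are seeds $u_i^j=u_i^j(w_{-i})\in[0,1)$ with the following properties on every profile.*

*(i) The seeds of the $N_j$ agents with $w_i\ge p_j$ are equally spaced modulo $1$, at distance $1/N_j$.*

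*(ii) Suppose exactly $n_z$ agents have rounded value $z<p_j$. Then every interval $I\subseteq[0,1)$ contains $n_z|I|$ of their seeds, up to an error of at most $4\sqrt{n_zL}$.*

When an agent $i$ is fixed, a prime marks a quantity computed on the profile $(0,w_{-i})$. We write $c_i$ for the cap of the profile $(\tau,w_{-i})$.

> **Algorithm 2: The price $\theta_i(w_{-i})$**
>
> 1. Let $t=x'$, and let $j$ be the level of day $t$.
> 2. If $j=0$ and $W'\ge G-\tau$, set $f=0$. Otherwise set $f=y_t(N_j'+1)/(N_j'+1)$.
> 3. Form the following lottery for a price $P$:
>    - with probability $f$, take $p_j$;
>    - with probability $(1-f)\sigma'$, take $\delta$;
>    - with the remaining probability, if any, draw from $\Lambda(\beta)$, where $\beta=[b_t'/(1-f)]_{-1/2}^{1/2}$.
> 4. Represent the outcomes, in this order, by consecutive intervals of the form $[a,b)$ that partition $[0,1)$. Let $P$ be the outcome whose interval contains $u_i^j$.
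> 5. Return $\theta_i=\min\{P,c_i\}$.

### 5.4 Revenue Guarantee

**Lemma 9.** *On a funded profile, $\mathrm{Rev}\ge1$ if $R\ge5$, and $\mathrm{Rev}\ge A+B+\bar h-O(1/L)$ if $R<5$.*

**Lemma 10.** *On a funded profile with $R<5$, we have $A+B+\bar h\ge1+(\kappa-10)/Z$.*

We fix $\kappa$ so that $\kappa-10$ exceeds the implied constant in Lemma 9. Since $Z\le L$, the two lemmas give Proposition 3(b). Part (a) holds because $\theta_i\le c_i\le c$, by Lemma 11 in Appendix C.

## 6 Conclusion

The optimal ratio of deterministic no-deficit cost sharing is $\ln n-\ln\ln\ln n+O(1)$. The Shapley value mechanism therefore has the best leading constant, but its distance from the optimum is unbounded.

**Future directions.** *Exact balance without rebates.* We do not know whether $H_n$ can be beaten when payments must be nonnegative and sum exactly to the cost. *Explicit mechanisms.* Our seeds come from the local lemma. Efficiently computable seeds would remove the only nonconstructive step for the public good.

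## Appendix

Appendix A proves the lower bound. Appendix B derives Theorems 4–6 from Proposition 3. Appendix C proves the lemmas behind that proposition.

## A Proof of the Lower Bound: Theorem 1

Let $a=1-1/L$, and note that $\lambda\ge1$. Draw $J_1,\dots,J_n$ independently and uniformly from $[n]$, and set $v_i=a/\max\{J_i,\lambda\}$. Then $\Pr[v_i\ge z]\le a/(nz)$ for all $z>0$.

Fix $v_{-i}$. Truthfulness and individual rationality give a threshold $z$ such that agent $i$ pays at most $z$ if $v_i\ge z$, and at most $0$ otherwise. Its expected payment is therefore at most $a/n$. Since there is no deficit, $\Pr[S\ne\emptyset]\le a$. Hence $\Pr[S=\emptyset]\ge1/L$.

Let $V=\sum_iv_i$. Comparison with integrals gives
$$\mathbb EV\ge a\ln(n/\lambda)\ge L-\ln\lambda-1,\qquad\sum_i\mathbb Ev_i^2<\int_0^\infty\frac{dz}{\max\{z,\lambda\}^2}=\frac2\lambda.$$
Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and independence, we get $\mathbb Ee^{-\lambda V}<e^{-\lambda\mathbb EV+\lambda}$. Markov's inequality then yields
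$$\Pr[V\le\mathbb EV-2]<e^{-\lambda}=1/L.$$
So some profile has $S=\emptyset$ and $V>L-\ln\lambda-3$. Its social cost is $V$, while the optimum is at most $1$. ∎

## B Proofs for the Mechanisms

### B.1 Proof of Theorem 4

The sets allowed in step 1 are closed under union, so the largest one contains all the others. We also use that changing a bid within $[\delta,\infty)$ does not affect richness.

**Monotonicity.** Suppose a served agent raises its bid. In step 1, its bid was at least $\delta$, so the profile stays non-rich and $S$ is still allowed. In step 2, the rounded profile is unchanged. In step 3, the profile stays funded and $\theta_i$ is unchanged. In each case the agent remains served.

**No deficit.** Suppose a served agent $i$ lowers its bid.

- In step 1, the profile stays non-rich. Any set allowed afterwards was allowed before, so it lies in $S$. The critical bid is thus at least $1/|S|$.
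- In step 2, the profile stays unfunded. It becomes non-rich only if the new bid is below $\delta$, and then $i$ is not served. The critical bid is thus $1$.
- In step 3, a bid below $\theta_i\le\tau<1$ loses in steps 2 and 3. It leads to step 1 only if it is below $\delta$, and then it loses there too. The critical bid is thus at least $\theta_i$.

By Proposition 3(b), the payments sum to at least $1$ whenever $S\ne\emptyset$.

**Social cost.** We bound the total value of the unserved agents.

In step 1, the agents below $\delta$ contribute at most $L-\sqrt L+2$, by (2). Among the other unserved agents, the $k$-th largest value is below $1/k$, since otherwise $S$ could be enlarged. There are therefore fewer than $1/\delta$ of them, and they contribute $O(\lambda)$. The total is at most $G$.

In step 2, we have $W<G$ and $N_0<100$. Every unserved value is below $1$, so (2) bounds the total by $G+102$.

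In step 3, every unserved agent has $w_i<c$, by Proposition 3(a). Their rounded values sum to at most $G$, so (2) bounds the total by $G+2$.

Adding the cost of the good gives at most $G+103$. ∎

### B.2 Proof of Theorem 5

Let $S^*$ be the first minimizer of the reported social cost in a fixed ordering of the sets. If a member of $S^*$ raises its bid, then $S^*$ does not change.

If $C(S^*)=0$, serve $S^*$. Otherwise run Algorithm 1 with bids $v_i/C(S^*)$ for $i\in S^*$ and zero bids for the others. Serve its winners that lie in $S^*$. This rule is monotone, and we charge critical bids.

If a winner also wins with a lower bid, then $S^*$ is the same under both bids. Its critical bid is therefore at least $C(S^*)$ times its critical bid in Algorithm 1. Zero bidders pay nothing in Algorithm 1, so a nonempty served set $S$ pays at least $C(S^*)\ge C(S)$. Finally,
$$\mathrm{SC}(S)\le(G+103)\,C(S^*)+\sum_{i\notin S^*}v_i\le(G+103)\,\mathrm{SC}(S^*).$$
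For smaller $n$, use the Shapley value mechanism in place of Algorithm 1. ∎

### B.3 Proof of Theorem 6

We use the classical device of a residual claimant [12]. Run the mechanism of Theorem 4 on agents $1,\dots,n-1$. If it serves someone, also serve agent $n$ for free and give it the surplus. Otherwise offer agent $n$ the good, for its sole use, at price $1$.

Agent $n$ cannot influence its offer, and the outcomes of the other agents are unchanged. The mechanism is thus admissible and exactly balanced. Its social cost is larger by at most $1$. ∎

## C Proofs for the State-Aware Prices

### C.1 Proof of Lemma 7

Give mass $3/(2Z)$ to the smallest positive grid point, and the same mass to $\gamma$. Give mass $(1-\beta)/((L+1)Z)$ to each grid point strictly between them. Give mass $(1+\beta)/((L+1)Z)$ to each of the $Q$ grid points in $(\gamma,\delta]$. The total is at most $(3+2Q/(L+1))/Z=1-2/Z$. Put the rest at $\infty$.

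Consecutive positive grid points $z^-<z\le\delta$ satisfy $z-z^-=z/(L+1)$. The two bounds follow by telescoping, from the smallest positive point and from $\gamma$ respectively. ∎

### C.2 Proof of Lemma 8

We use two published results.

- By [13], the empirical distribution function of $m$ independent uniform samples is at sup-distance more than $\eta$ from the true one with probability at most $2e^{-2m\eta^2}$.
- By the local lemma [14], finitely many events can all be avoided if each has probability at most $q$, each is mutually independent of all but $d$ others, and $eq(d+1)\le1$.

A *pattern* is a pair $(T,\omega)$, where $T\subseteq[n]$ and $\omega$ assigns a grid value below $p_j$ to each agent outside $T$. For every pattern, draw $\xi(T,\omega)$ independently and uniformly from $[0,1)$. With $T_i=\{i\}\cup\{k:w_k\ge p_j\}$, define
$$u_i^j=\xi\big(T_i,\,w|_{[n]\setminus T_i}\big)+\frac{|\{k\in T_i:k<i\}|}{|T_i|}\pmod 1.$$
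This does not depend on $w_i$. All agents with $w_i\ge p_j$ have the same $T_i$, which gives (i).

Property (ii) depends only on the pattern $(T,w|_{[n]\setminus T})$ with $T=\{k:w_k\ge p_j\}$. Agents outside $T$ have distinct sets $T_i$, so their seeds are independent and uniform. Taking $\eta=2\sqrt{L/n_z}$ shows that (ii) fails for this pattern with probability at most $2|\Gamma|n^{-8}$.

Each failure event involves at most $n$ variables $\xi$. Each variable appears in at most $n|\Gamma|$ events, obtained by removing one agent from its set and assigning that agent a value. The local lemma applies with $d=n^2|\Gamma|$. ∎

### C.3 Stability of the State

**Lemma 11.** *For every profile and every agent $i$, we have $\hat w_i\le c_i\le c\le c'$ and $|\sigma'-\sigma|\le\delta$. If $i$ is not high, then for all $j$,*
$$N_j'=N_j,\qquad |A'-A|,\ |B'-B|\le\delta,\qquad|\chi_0'-\chi_0|\le2K\delta,$$
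$$N_j\big(\min\{p_j,c'\}-\min\{p_j,c\}\big)\le\delta.$$

*Proof.* Raising a bid can only lower the cap, so $c_i\le c\le c'$. Raising $w_i$ to $\tau$ leaves $W(\hat w_i)\le G$ unchanged, so $c_i\ge\hat w_i$.

Now replace $w_i$ by $0$. The sum of all capped values, $\min\{W,G\}$, does not increase. Hence the capped values of the other agents, each of which can only rise, rise by at most $\hat w_i$ in total.

If $i$ is not high, then $\hat w_i\le w_i<\delta$. All the claims follow, because
$$R=\sum_{k\text{ high}}\min\{\hat w_k,\delta\},\qquad N_j\min\{p_j,c\}=\sum_{k:\,w_k\ge p_j}\min\{p_j,\hat w_k\}.$$

If $i$ is high, then $R$ loses one term of size at most $\delta$. The other terms do not change if $c\ge\delta$, and otherwise rise by at most $\hat w_i=c<\delta$ in total. So $|R'-R|\le\delta$. ∎

**Lemma 12.** *On a funded profile, the following hold for all $t\ge-1$.*

*(i) $|E_t|\le1/20$.*

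*(ii) $|b_t'-b_t|=O(L\delta)$ for every agent that is not high.*

*(iii) In Algorithm 2, every agent has $f\le1/100$. An agent that is not high also has $f\le\varphi_{x'}$.*

*Proof.* Put $\Delta_j(N)=\mu_j(N)+\mathbf 1[\mu_j(N)>0]$. Then $y_t(N)\le\Delta_j(N)\le2N$ on days of level $j$. Also $\Delta_0(N)\le2$, and
$$\frac{\Delta_j(N)}N\le\frac{M\varepsilon}Z+\frac1{k_j}\qquad(j,N\ge1).\tag{8}$$

Among any $m$ consecutive days, the number of level $j$ is within $1$ of $m/M$. Their quotas telescope, so their sum is within $\Delta_j(N)$ of $m\mu_j(N)/M$. Consequently
$$E_t=\sum_{j=0}^D\chi_j\left(\min\{p_j,c\}\,e_{j,1}-\frac{Ae_{j,2}+Be_{j,3}}{N_j+1}\right),\tag{9}$$
where the numbers $e_{j,\cdot}$ depend only on $j$, $t$ and $N_j$, and satisfy
$$|e_{j,1}|\le\Delta_j(N_j),\qquad|e_{j,2}|,\ |e_{j,3}|\le\Delta_j(N_j+1).$$

(i) The term $j=0$ vanishes unless $W<G$. In that case fundedness gives $N_0\ge100$, so the term has absolute value at most $2\tau+2.2/101$. By (5) and (8), the other terms contribute at most
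$$0.001+\frac{M^2\varepsilon L^{2/3}}Z+1.1\left(0.003+\frac{M^2\varepsilon}Z\right).$$
The sum is below $1/20$ for large $n$.

(ii) The numbers $e_{j,\cdot}$ are the same on $w$ and on $(0,w_{-i})$. By Lemma 11 and $\Delta_j(N)\le2N$, each bracket in (9) changes by $O(\delta)$. The bracket for $j=0$ is $O(1)$, and $\chi_0$ changes by at most $2K\delta$. Hence $|E_t'-E_t|=O((M+K)\delta)$. Formula (7) and part (i) now give the claim.

(iii) For $j\ge1$, (8) gives $f=o(1)$, and an agent that is not high has $f=\varphi_{x'}$.

For $j=0$, suppose $f>0$. Then $W'<G-\tau$, so $W<G$ and $N_0'+1\ge N_0\ge100$. The quota is at most $1$ by (4), so $f\le1/100$. If the agent is not high, then $W<G-\tau+\delta\le G-\tau/2$. Thus $\chi_0=1$ and $f=\varphi_{x'}$. ∎

### C.4 Proof of Lemma 9

Here an agent "pays" $\theta_i$ if $\theta_i\le w_i$, and nothing otherwise. Low agents see day $x'=x$, while middle and high agents see day $x'=x-1$. Agents with the same rounded value face the same lottery.

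**Step 1: High agents.** Let $j$ be the level of day $x-1$. The agents with $w_i\ge p_j$, if there are any, share the value $f=y_{x-1}(N_j)/N_j$. The only exception is $j=0$ with $W\ge G$, where they share $f=0$ and $g_{x-1}=0$.

By Lemma 8(i), exactly $fN_j$ of their seeds lie in $[0,f)$. Each such agent pays $\min\{p_j,c_i\}\ge\min\{p_j,\hat w_i\}=\min\{p_j,c\}$. Together they pay at least $g_{x-1}$.

In addition, a high agent pays at least $\min\{\delta,c\}$ if its seed lies in
$$\big[f,\ f+0.99(\sigma-\delta)^+\big),$$
by Lemmas 11 and 12(iii). Apply Lemma 8(i) to the agents with $w_i\ge p_j$, and Lemma 8(ii) to each value in $[\delta,p_j)$. These further payments total at least
$$0.99(\sigma-\delta)R-\delta-4|\Gamma|\sqrt{\delta RL}\ \ge\ 3\sigma-O(1/L).$$
Here we used $\sigma R\ge4\sigma$, $R\le L$ and $\delta\le L^{-12}$.

If $R\ge5$, then $\sigma=1$ and $\mathrm{Rev}\ge1$. Assume from now on that $R<5$.

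**Step 2: Low and middle agents.** First replace the seed of such an agent by a uniform random number, and condition on a draw from $\Lambda(\beta)$.

If $w_i<c$, then $c_i\ge w_i$, so the agent pays $P$ whenever $P\le w_i$. If $w_i\ge c$, then $c_i=c$, so it pays $\hat w_i$ when $P=\infty$. In both cases Lemma 7 bounds the conditional expected payment from below by $(1\mp\beta)\hat w_i/Z$. The minus sign applies to low agents and the plus sign to middle agents.

Since $f\le1/100$ and $|b'_{x'}|\le2/5$, the truncation in the definition of $\beta$ is inactive. The unconditional expected payment is therefore at least
$$(1-\sigma')(1-f\mp b'_{x'})\,\hat w_i/Z.$$
By Lemmas 11 and 12, these expectations sum to at least $(1-\sigma)X-O(L\delta)$, where
$$X=A(1-\varphi_x-b_x)+B(1-\varphi_{x-1}+b_{x-1})<3.$$

Now restore the actual seeds. Fix a grid value $z<\delta$ and put $\hat z=\min\{z,c\}$. Each of the $n_z$ agents with this value pays at most $\hat z\le\delta$, and $n_z\hat z\le G\le L$. Their common lottery has $O(L^2)$ intervals. By Lemma 8(ii), their total payment differs from its expectation by at most
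$$O(L^2)\,\hat z\sqrt{n_zL}=O(L^3\sqrt\delta).$$
Summed over all $z$, the error is $O(L^5\sqrt\delta)=O(1/L)$.

**Step 3: Cancellation.** Steps 1 and 2, together with $X<3$, give
$$\mathrm{Rev}\ge g_{x-1}+X-O(1/L)=A+B+h_x+\big(Bb_{x-1}-Ab_x\big)-O(1/L).\tag{10}$$

Since the profile is rich and $R<5$, (3) gives $A+B\ge1/2$. By Lemma 12(i), the first term in (7) has absolute value at most $1/5$. The outer truncation in (7) is thus inactive, and
$$b_x-b_{x-1}=\frac{2(h_x-\bar h)}{A+B}.$$
It follows that
$$Bb_{x-1}-Ab_x=-(h_x-\bar h)+\frac{B-A}2\,(b_x+b_{x-1}).$$

If $|B-A|\ge1/L$, then each of $b_x$ and $b_{x-1}$ is zero or has the sign of $B-A$, so the last term is nonnegative. Otherwise that term is at least $-1/L$. Substituting into (10) proves the lemma. ∎

### C.5 Proof of Lemma 10

Let
$$Y=\sum_i(\hat w_i-\delta)^+=\min\{W,G\}-\min\{W(\delta),G\}.$$
Richness and $L-\sqrt L\le G\le L$ give $Y\le\sqrt L$. By (3),
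$$Z(A+B)\ge\min\{W,G\}-Y-5.$$
We bound the terms of (6) in three groups.

**Gains at levels $j\ge1$.** The interval $(p_j,p_{j-1}]$ has length $\varepsilon p_j$, and $N(z)\le N_j$ on it. Hence
$$Y=\int_\delta^{\max\{c,\delta\}}N(z)\,dz\le\sum_{j\ge1:\ p_j<c}\varepsilon p_jN_j.$$
By (5) and $\varepsilon L^{2/3}\ge\sqrt L$, these gains total at least
$$\frac1Z\sum_{j\ge1:\ p_j<c}\min\big\{\varepsilon p_j(N_j-k_j)^+,\ \varepsilon L^{2/3}\big\}\ \ge\ \frac{\min\{Y-3,\ \varepsilon L^{2/3}\}}Z=\frac{Y-3}Z.$$

**Losses at levels $j\ge1$.** These total at most $(A+B)D\varepsilon/Z$. Since $A+B\le1+O(\lambda/L)$ and $D\varepsilon=O(\lambda)$, this is at most $(D\varepsilon+1)/Z$.

**Level $0$.** If $\chi_0>0$, then $W<G$, so $c=\tau$ and $N_0\ge100$. By (4), this level contributes at least
$$\frac{\chi_0\,\tau\,\mu_0(N_0)}M\left(1-\frac{1.1}4\right)\ge\chi_0L^{-1/3}.$$

Adding these bounds and using $G=Z+D\varepsilon+\kappa$, we obtain
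$$A+B+\bar h\ \ge\ 1+\frac{\kappa-9-(G-W)^+}Z+\chi_0L^{-1/3}.$$

If $W>G-\tau/2$, then $(G-W)^+\le1$. Otherwise $\chi_0=1$, and richness gives $(G-W)/Z\le\sqrt L/Z\le L^{-1/3}$. In both cases the right-hand side is at least $1+(\kappa-10)/Z$. ∎
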